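\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Tensors that are more entangled than random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Fix $n\geq 2$ and let $k\to\infty$. We show that some unit tensor $T\in(\C^n)^{\otimes k}$ has a value of $n^k\|T\|_\sigma^2$ that lies at least $k\ln(n)-o(k)$ below that of a uniformly random unit tensor, where $\|\cdot\|_\sigma$ is the spectral norm. For qubits we reach $k(\ln k+\ln\ln k-\ln 2+o(1))$, while random tensors give $k(\ln k+\ln\ln k+o(1))$. This improves the term linear in $k$ in the bound of Derksen and Makam, beyond what any estimate for typical tensors can give. The leading terms are unchanged. For fixed $n$ and $\varepsilon>0$ and large $k$, we also construct a tensor of geometric entanglement at least $k\log_2(n)-(1+\varepsilon)\log_2(k)$, deterministically and in time polynomial in $n^k$.
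\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
Let $V=(\C^n)^{\otimes k}$, with its standard hermitian form $\langle\cdot,\cdot\rangle$ (linear in the first argument) and euclidean norm $\|\cdot\|$. The {\em pure} tensors in $V$ are the products $x_1\otimes\dots\otimes x_k$. A tensor of norm $1$ is a {\em unit tensor}.

Unit tensors describe the states of a quantum system with $k$ parts, and the pure ones describe the states without entanglement. So one may quantify the entanglement of a state by how poorly pure tensors approximate it, see \cite{WG}. Gross, Flammia and Eisert \cite{GFE} showed that almost all states of many qubits are nearly maximally entangled in this sense. This raises the question of how much one can gain by looking beyond typical states.

\begin{definition}
The {\em spectral norm} of $T\in V$ is $\|T\|_\sigma=\max|\langle x,T\rangle|$, taken over the pure unit tensors $x$. The {\em geometric measure of entanglement} of a unit tensor is $E(T)=-2\log_2\|T\|_\sigma$. We put
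$$
C=\min\{\|T\|_\sigma\ |\ T\in V,\ \|T\|=1\}\quad\text{and}\quad E_{\max}=-2\log_2(C).
$$
\end{definition}

In all asymptotic statements $n$ is fixed, $k\to\infty$, and implied constants may depend on $n$. A {\em random unit tensor} is uniformly distributed on the unit sphere of $V$. The phrase {\em with high probability} means with probability tending to $1$.

\subsection{General tensors}
One always has $E_{\max}\leq(k-1)\log_2(n)$. In the other direction, the main theorem of Derksen and Makam \cite{DM} states that
\begin{equation}\label{eq:DM}
C^2\leq\frac{k(n-1)\ln(4/\varepsilon)}{(n^k-1)(1-\varepsilon)^k}\qquad(0<\varepsilon<1).
\end{equation}
Bounds of the same order for more general formats appear in \cite{TS,KT}. For $n=2$, this order is known to be correct for random tensors, see \cite[Section~8.5]{AS}, and \cite{LL} for random signs. The sharpest earlier estimate that we know of for large $k$ comes from the moment inequality of Dartois and McKenna \cite[Theorem~2.1]{DMc}. For a standard Gaussian tensor $G$ it gives
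\begin{equation}\label{eq:DMc}
\Ex\|G\|_\sigma^{2p}\leq p!\binom{p+n-1}{n-1}^k.
\end{equation}
Optimizing over $p$ leads to $n^kC^2\leq\lambda_{n,k}+o(k)$, where
$$
\lambda_{n,k}=k(n-1)\ln\big(k(n-1)\ln k\big)-k\ln\big((n-1)!\big).
$$

All of these upper bounds on $C$ rest on estimates for typical tensors. Our main result uses atypical ones. Its effect is to divide the binomial coefficient in (\ref{eq:DMc}) by almost $n$.

\begin{theorem}\label{main}
Let $n,k\geq2$. For integers $p\geq1$ and $r\geq0$, put
$$
\tau=\frac{1+(n-1)e^{-r^2/(2p)}}{n}\binom{p+r+n-1}{n-1}.
$$
Then
$$
C^2\leq\frac{\big(4(p+2)^2\,p!\,\tau^k\big)^{1/p}}{n^k}.
$$
\end{theorem}

\begin{corollary}\label{cor:main}
For fixed $n\geq2$, we have
$$
n^kC^2\leq\lambda_{n,k}-k\ln(n)+o(k).
$$
In particular, for $n=2$,
$$
E_{\max}\geq k-\log_2(k)-\log_2\big(\ln k+\ln\ln k-\ln2+o(1)\big).
$$
\end{corollary}

A sharper analysis of typical tensors could not give Corollary~\ref{cor:main}. To show this, we locate their spectral norm to the required precision.

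\begin{proposition}\label{random}
Fix $n\geq2$ and $\eta>0$. With high probability, a random unit tensor $T$ satisfies
$$
\big|\,n^k\|T\|_\sigma^2-\lambda_{n,k}\big|\leq\eta k.
$$
\end{proposition}

For qubits, the bounds take the form $2^kC^2\leq k(\ln k+\ln\ln k+a+o(1))$ and compare as follows.
\begin{center}
\begin{tabular}{l|c}
 & $a$\\ \hline
(\ref{eq:DM}), with the best choice $\varepsilon\sim1/(k\ln k)$ & $1+\ln4$\\
(\ref{eq:DMc}), and the true value for random tensors & $0$\\
Corollary~\ref{cor:main} & $-\ln2$
\end{tabular}
\end{center}

Tensors that meet the new bound are rare, but there is one close to almost every unit tensor.

\begin{corollary}\label{cor:gap}
Fix $n\geq2$. With high probability, a random unit tensor $T$ satisfies
$$
E_{\max}-E(T)\geq(1-o(1))\frac{\log_2(n)}{(n-1)\ln k},
$$
and lies within distance $1/k$ of a unit tensor $S$ with $n^k\|S\|_\sigma^2\leq\lambda_{n,k}-k\ln(n)+o(k)$.
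\end{corollary}

The strategy behind Theorem~\ref{main} comes from discrepancy theory. Following Gluskin \cite{Gl} (see also Spencer \cite{Sp}), we replace a union bound by a Gaussian correlation inequality, and use that a set of large enough Gaussian measure contains a long vector. For symmetric tensors of large order, the polynomials of Ryll and Wojtaszczyk \cite{RW} are a classical instance of beating the random bound. Our new ingredient is a localized form of (\ref{eq:DMc}). We divide the pure unit tensors into $n^k$ cells and show that each cell accounts for only about an $n^{-k}$ share of the right hand side.

The gain in $E_{\max}$ that we prove is of order $1/\ln k$. We do not decide whether the leading term $k(n-1)\ln k$ can be lowered.

\begin{problem}
For fixed $n$, is Corollary~\ref{cor:main} sharp up to $o(k)$?
\end{problem}

\subsection{Explicit tensors}
Derksen and Makam also ask for explicit tensors with large entanglement. Their construction from determinants falls short of $k\log_2(n)$ by an amount of order $k/\log k$, whereas (\ref{eq:DM}) falls short by only $(1+o(1))\log_2(k)$. We come close to the latter with a deterministic algorithm.

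\begin{theorem}\label{explicit}
Fix $n\geq2$. There are a constant $c_n>0$ and a deterministic algorithm with the following property. Given integers $k\geq2$ and $1\leq s\leq k$, it runs in time $2^{O(k+(k\log k)/s)}$ and outputs a nonzero tensor $T\in(\Z^n)^{\otimes k}$ with
$$
E(T/\|T\|)\geq k\log_2(n)-\log_2(k)-\log_2(\ln k)-c_ns.
$$
\end{theorem}

\begin{corollary}\label{cor:explicit}
Fix $n\geq2$ and $\varepsilon>0$. For all large $k$, one can compute in deterministic time polynomial in $n^k$ an integer tensor $T$ with
$$
E(T/\|T\|)\geq k\log_2(n)-(1+\varepsilon)\log_2(k).
$$
The degree of the polynomial depends on $n$ and $\varepsilon$.
\end{corollary}

These tensors are explicit in the sense of \cite[Definition~3.1]{LM}, which allows time polynomial in the size of the tensor. The determinant is explicit in the stronger sense that each entry can be computed in time polynomial in $k$. We make no such claim for our tensors.

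\section{Preliminaries}
We write $D=n^k$, $d=k(n-1)$, $\lambda=\lambda_{n,k}$ and $[n]=\{1,\dots,n\}$. Let $S^{2n-1}$ be the unit sphere of $\C^n$ and let $X=(S^{2n-1})^k$. We use the same letter for a tuple $x=(x_1,\dots,x_k)$ and for the tensor $x_1\otimes\dots\otimes x_k$.

Throughout, $G\in V$ has independent entries with density $\pi^{-1}e^{-|\zeta|^2}$ on $\C$, and $f$ is the random linear form $f(x)=\langle x,G\rangle$. Then $G/\|G\|$ is a random unit tensor. Since $\|G\|^2$ has mean $D$ and variance $D$,
\begin{equation}\label{eq:length}
\|G\|^2=(1+O(k^{-2}))D\quad\text{with high probability.}
\end{equation}

We need three known results. The first is the Gaussian correlation inequality.

\begin{theorem}[Royen \cite{Roy}]\label{gci}
If $K_1,\dots,K_M\subseteq V$ are closed convex sets with $K_j=-K_j$, then $\Prob(G\in\bigcap_jK_j)\geq\prod_j\Prob(G\in K_j)$.
\end{theorem}

The second is Gaussian concentration \cite[Theorem~5.6]{BLM}. For a real $1$-Lipschitz function $\phi$ on $V$, for $t\geq0$, and for either sign,
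\begin{equation}\label{eq:conc}
\Prob\big(\pm(\phi(G)-\Ex\phi(G))\geq t\big)\leq e^{-t^2}.
\end{equation}
The third is the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver}. If two centered real Gaussian processes satisfy $\Ex(Y_z-Y_{z'})^2\leq\Ex(Y'_z-Y'_{z'})^2$ for all $z,z'$, then $\Ex\sup Y_z\leq\Ex\sup Y'_z$.

\begin{lemma}\label{ball}
For $0<\delta<1$, we have $\Prob(\|G\|^2\leq(1-\delta)D)<(1-\delta^2/2)^D$.
\end{lemma}

\begin{proof}
For $\theta>0$ we have $\Ex e^{-\theta\|G\|^2}=(1+\theta)^{-D}$. Markov's inequality with $\theta=\delta/(1-\delta)$ bounds the probability by $((1-\delta)e^\delta)^D$. Moreover, $(1-\delta)e^\delta=1-\sum_{j\geq2}(j-1)\delta^j/j!<1-\delta^2/2$.
\end{proof}

\begin{definition}
For $a\in[n]$, let
$$
Q_a=\{v\in S^{2n-1}\ |\ |v_a|\geq|v_b|\text{ for all }b\in[n]\}.
$$
For $I=(a_1,\dots,a_k)\in[n]^k$, the {\em cell} $X_I$ is $Q_{a_1}\times\dots\times Q_{a_k}$. The $D$ cells cover $X$.
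\end{definition}

Let $\Lambda_p$ be the set of $\alpha\in\Z_{\geq0}^n$ with $\alpha_1+\dots+\alpha_n=p$. For $\alpha\in\Lambda_p$, put $m_\alpha(v)=\binom{p}{\alpha}^{1/2}v_1^{\alpha_1}\cdots v_n^{\alpha_n}$. The multinomial theorem says that
\begin{equation}\label{eq:multi}
\sum_{\alpha\in\Lambda_p}m_\alpha(v)\overline{m_\alpha(v')}=\langle v,v'\rangle^p.
\end{equation}
On $Q_a$, the monomials that matter are those in which $\alpha_a$ is nearly the largest exponent. They make up about a $1/n$ fraction of all monomials. The next proposition expresses this with weights.

\begin{proposition}\label{weights}
Let $p\geq1$ and $r\geq0$ be integers, and let $a\in[n]$. There are positive numbers $w_a(\alpha)$, $\alpha\in\Lambda_p$, such that
$$
\sum_{\alpha}w_a(\alpha)\leq\frac1n\binom{p+r+n-1}{n-1}
$$
and, for every $v\in Q_a$,
$$
\sum_\alpha\frac{|m_\alpha(v)|^2}{w_a(\alpha)}\leq1+(n-1)e^{-r^2/(2p)}.
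$$
\end{proposition}

\begin{proof}
Put $t=r/p$. For $\beta\in\Lambda_{p+r}$, let $W_a(\beta)=e^{t\beta_a}/\sum_{b}e^{t\beta_b}$. We have $\sum_aW_a(\beta)=1$, so by symmetry $\sum_\beta W_a(\beta)=|\Lambda_{p+r}|/n$. Define $w_a(\alpha)=W_a(\alpha+re_a)$, where $e_a$ is the $a$-th standard basis vector. The map $\alpha\mapsto\alpha+re_a$ is injective, which gives the first inequality.

For the second, note that
$$
\frac1{w_a(\alpha)}=1+e^{-tr}\sum_{b\neq a}e^{t(\alpha_b-\alpha_a)}.
$$
Let $v\in Q_a$ and $b\neq a$. Then $|v_b|^2\leq|v_a|^2$ and $|v_b|^2\leq1/2$. By the multinomial theorem,
\begin{align*}
\sum_\alpha|m_\alpha(v)|^2e^{t(\alpha_b-\alpha_a)}
&=\big(1+|v_b|^2(e^t-1)+|v_a|^2(e^{-t}-1)\big)^p\\
&\leq\big(1+|v_b|^2(e^t+e^{-t}-2)\big)^p\\
&\leq(\cosh t)^p\leq e^{pt^2/2}.
\end{align*}
To finish, use $\sum_\alpha|m_\alpha(v)|^2=1$ and $pt^2/2-tr=-r^2/(2p)$.
\end{proof}

\section{Main results}

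\subsection{Lower bounds on entanglement}
Let $p$, $r$ and $\tau$ be as in Theorem~\ref{main}. We begin with the localized moment inequality.

\begin{proposition}\label{local}
For every $I\in[n]^k$, we have $\Ex\max_{x\in X_I}|f(x)|^{2p}\leq p!\,\tau^k$.
\end{proposition}

\begin{proof}
Let $I=(a_1,\dots,a_k)$. For $A=(\alpha^1,\dots,\alpha^k)\in\Lambda_p^k$, put
$$
m_A(x)=\prod_im_{\alpha^i}(x_i),\qquad w(A)=\prod_iw_{a_i}(\alpha^i).
$$
The polynomial $f(x)^p$ is homogeneous of degree $p$ in each $x_i$. So $f(x)^p=\sum_Ac_Am_A(x)$ for some random coefficients $c_A$. Wick's formula and (\ref{eq:multi}) give, for all $x,y\in(\C^n)^k$,
$$
\Ex\big[f(x)^p\overline{f(y)^p}\big]=p!\prod_i\langle x_i,y_i\rangle^p=p!\sum_Am_A(x)\overline{m_A(y)}.
$$
Comparing coefficients, we find $\Ex|c_A|^2=p!$ for every $A$.

By the Cauchy--Schwarz inequality,
$$
|f(x)|^{2p}\leq\Big(\sum_Aw(A)|c_A|^2\Big)\prod_{i=1}^k\Big(\sum_\alpha\frac{|m_\alpha(x_i)|^2}{w_{a_i}(\alpha)}\Big).
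$$
Now apply Proposition~\ref{weights}. For $x\in X_I$, the product over $i$ is at most $(1+(n-1)e^{-r^2/(2p)})^k$. The first factor does not depend on $x$, and its expectation is at most $p!\,n^{-k}\binom{p+r+n-1}{n-1}^k$.
\end{proof}

\begin{corollary}\label{measure}
Let $0<\delta<1$ and $u_\delta=(2\delta^{-2}p!\,\tau^k)^{1/p}$. Then
$$
\Prob(\|G\|_\sigma^2\leq u_\delta)\geq(1-\delta^2/2)^D.
$$
\end{corollary}

\begin{proof}
The set $K_I=\{T\in V\ |\ |\langle x,T\rangle|^2\leq u_\delta\text{ for all }x\in X_I\}$ is closed, convex and symmetric. By Proposition~\ref{local} and Markov's inequality, $\Prob(G\in K_I)\geq1-\delta^2/2$. The intersection of these $D$ sets is $\{T\ |\ \|T\|_\sigma^2\leq u_\delta\}$, so Theorem~\ref{gci} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Corollary~\ref{measure} and Lemma~\ref{ball}, the set $\{\|T\|_\sigma^2\leq u_\delta\}$ has larger Gaussian measure than the ball $\{\|T\|^2\leq(1-\delta)D\}$. So it contains a tensor outside that ball. Normalizing this tensor shows that $DC^2\leq u_\delta/(1-\delta)$. With $\delta=2/(p+2)$ we get
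$$
(DC^2)^p\leq\Big(1+\frac2p\Big)^p\,\frac{(p+2)^2}{2}\,p!\,\tau^k\leq4(p+2)^2\,p!\,\tau^k,
$$
because $(1+2/p)^p\leq e^2<8$.
\end{proof}

For the rest of this section we take
$$
p=\lceil d\ln k\rceil,\qquad r=\lceil\sqrt{2p\ln k}\,\rceil.
$$

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $e^{-r^2/(2p)}\leq1/k$ and $r/p=O(k^{-1/2})$. Hence $\tau=(1+O(k^{-1/2}))p^{n-1}/n!$, and
\begin{equation}\label{eq:tau}
k\ln\tau=\lambda-k\ln(n)+O(\sqrt k).
\end{equation}
Suppose that $H=\lambda+O(k)$. Then $H-p=O(k\ln\ln k)$, and Stirling's formula gives
\begin{equation}\label{eq:stirling}
(p!\,e^H)^{1/p}=p\exp\Big(\frac{H-p+O(\ln p)}{p}\Big)=H+O\Big(\frac{k(\ln\ln k)^2}{\ln k}\Big)=H+o(k).
\end{equation}
Apply this with $H=k\ln\tau+\ln(4(p+2)^2)$, and use Theorem~\ref{main}.
\end{proof}

\subsection{Entanglement of random tensors}
The main task in Proposition~\ref{random} is to bound $\|G\|_\sigma$ from below. We use a truncated second moment argument. Second moments are a standard tool for such maxima; see \cite{Su} for real symmetric tensors of fixed order.

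Let $\mu$ be the uniform probability measure on $X$. Given $x\in X$, let $z=(z_1,\dots,z_k)$ range over $x_1^\perp\oplus\dots\oplus x_k^\perp\cong\C^d$, and expand
$$
(x_1+z_1)\otimes\dots\otimes(x_k+z_k)=x+\dot z+h(z).
$$
Here $\dot z$ is the part linear in $z$, and $h(z)$ collects the terms of degree at least $2$. The map $z\mapsto\dot z$ is an isometry, and the three summands range over mutually orthogonal subspaces of $V$.

A point $y\in X$ with $\langle y,x\rangle\neq0$ has coordinates $z_i=y_i/\langle y_i,x_i\rangle-x_i$, and every $z$ arises in this way. In these coordinates,
\begin{equation}\label{eq:chart}
f(y)=\langle y,x\rangle\big(f(x)+f(\dot z)+f(h(z))\big),\qquad 1+\|z\|^2\leq|\langle y,x\rangle|^{-2}\leq e^{\|z\|^2},
\end{equation}
since $|\langle y,x\rangle|^{-2}=\prod_i(1+\|z_i\|^2)$. Under $\mu$ the $z_i$ are independent, with the Fubini--Study density $(n-1)!\,\pi^{1-n}(1+\|z_i\|^2)^{-n}$. So for any ball $B\subseteq\C^d$ of radius $R$,
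\begin{equation}\label{eq:vol}
\mu\{y\ |\ z\in B\}\leq((n-1)!)^k\,\frac{R^{2d}}{d!}.
\end{equation}

Fix $\eta>0$, and put
$$
u=\lambda-d-\eta k,\qquad t=\sqrt{d/u}.
$$
Note that $u\sim d\ln k$ and $t\to0$. Let $g(x)$ be the norm of the linear form $z\mapsto f(\dot z)$. We call $x$ {\em good} if
$$
u\leq|f(x)|^2\leq u+1,\qquad|g(x)^2-d|\leq d^{2/3},\qquad\max_{\|z\|\leq1}|f(h(z))|\leq120\sqrt d.
$$

\begin{lemma}\label{first}
For large $k$, each $x\in X$ is good with probability between $e^{-u}/3$ and $e^{-u}$.
\end{lemma}

\begin{proof}
The three conditions are independent, by orthogonality. The first has probability $(1-e^{-1})e^{-u}$. The second has probability $1-o(1)$, because $g(x)^2$ has mean $d$ and variance $d$. So it is enough to show that the third has probability at least $3/4$.

The map $h$ is holomorphic, and $\|h(z)\|\leq e^{\|z\|^2/2}\leq e^2$ for $\|z\|\leq2$. By Cauchy's estimate, $h$ is $e^2$-Lipschitz on the unit ball. Compare each of the four processes $\pm\re f(h(z))$, $\pm\im f(h(z))$ with $e^2\re f(\dot z)$. By the Sudakov--Fernique inequality, each has expected maximum at most $e^2\sqrt d$ on the unit ball. These maxima are nonnegative because $h(0)=0$. Hence $\Ex\max_{\|z\|\leq1}|f(h(z))|\leq4e^2\sqrt d<30\sqrt d$, and Markov's inequality finishes the proof.
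\end{proof}

\begin{lemma}\label{near}
Suppose that $k$ is large and $x$ is good. Then $\|G\|_\sigma^2\geq\lambda-\eta k-o(k)$, and the good points $y$ with $|\langle y,x\rangle|^2\geq1/2$ have $\mu$-measure at most $e^{-u}$. Both estimates are uniform in $G$ and $x$.
\end{lemma}

\begin{proof}
Write $f(\dot z)/f(x)=\langle z,b\rangle$, so that $\|b\|=(1+o(1))t$. Since $h$ vanishes to second order at $0$, the Schwarz lemma on complex lines gives $|f(h(z))/f(x)|\leq120\,t\|z\|^2$ for $\|z\|\leq1$. By (\ref{eq:chart}), for $\|z\|\leq1$ we have
\begin{equation}\label{eq:expand}
\frac{|f(y)|^2}{|f(x)|^2}=|\langle y,x\rangle|^2\big(1+2\re\langle z,b\rangle+O(t\|z\|^2)\big).
\end{equation}
Taking $z=b$ gives
$$
\|G\|_\sigma^2\geq u\,e^{-\|b\|^2}\big(1+2\|b\|^2-O(t^3)\big)=u+(1+o(1))ut^2=u+d+o(k).
$$
This is the first claim.

Now let $y$ be good with $|\langle y,x\rangle|^2\geq1/2$. Then $\|z\|\leq1$ by (\ref{eq:chart}), and the left side of (\ref{eq:expand}) is at least $1-1/u$. Using $|\langle y,x\rangle|^{-2}\geq1+\|z\|^2$, we get
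$$
(1-O(t))\|z\|^2\leq2\re\langle z,b\rangle+2/u.
$$
Since $1/u=t^2/d$, this forces $\|z\|=O(t)$. Completing the square then gives $\|z-b\|^2\leq(1+o(1))t^2$. By (\ref{eq:vol}) and $d!\geq(d/e)^d$, the measure of the set of such $y$ is at most
$$
((n-1)!)^k(e/u)^de^{o(k)}=e^{-\lambda+d+o(k)}=e^{-u-\eta k+o(k)}\leq e^{-u}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{random}]
By (\ref{eq:length}), it suffices to estimate $\|G\|_\sigma^2$. Summing Proposition~\ref{local} over the cells gives $\Ex\|G\|_\sigma^{2p}\leq p!\,(n\tau)^k$. By Markov's inequality, (\ref{eq:tau}) and (\ref{eq:stirling}), with probability at least $1-1/k$ we have
$$
\|G\|_\sigma^2\leq\big(k\,p!\,(n\tau)^k\big)^{1/p}=\lambda+o(k).
$$

For the lower bound, let $Z$ be the $\mu$-measure of the set of good points. Lemma~\ref{first} gives $e^{-u}/3\leq\Ex Z\leq e^{-u}$. We split
$$
\Ex Z^2=\iint\Prob(x\text{ and }y\text{ are good})\,d\mu(x)\,d\mu(y)
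$$
according to $\rho=|\langle y,x\rangle|$. By Lemma~\ref{near}, the pairs with $\rho^2\geq1/2$ contribute at most $e^{-u}\Ex Z\leq e^{-2u}$.

Suppose that $\rho^2<1/2$. The covariance matrix of $(f(x),f(y))$ has eigenvalues $1\pm\rho$, so the density of this pair at $\zeta\in\C^2$ is at most $2\pi^{-2}e^{-\|\zeta\|^2/(1+\rho)}$. The annulus $u\leq|\zeta_1|^2\leq u+1$ has area $\pi$. Therefore
$$
\Prob(x\text{ and }y\text{ are good})\leq2e^{-2u/(1+\rho)}.
$$
So the pairs with $\rho\leq1/u$ contribute at most $2e^2e^{-2u}$. For the remaining pairs, the probability is at most $2e^{-1.1u}$. With $q=\lceil k/\ln k\rceil$, the measure of these pairs is at most
$$
u^{2q}\iint\rho^{2q}\,d\mu\,d\mu=u^{2q}\binom{q+n-1}{n-1}^{-k}=e^{-(1+o(1))u}.
$$
Thus they contribute at most $e^{-2u}$ for large $k$.

In total $\Ex Z^2\leq17e^{-2u}$, and so $\Prob(Z>0)\geq(\Ex Z)^2/\Ex Z^2\geq1/153$. By Lemma~\ref{near}, we have $\|G\|_\sigma\geq\sqrt{\lambda-\eta k-o(k)}$ with at least this probability. The spectral norm is $1$-Lipschitz. So the upper tail in (\ref{eq:conc}) gives
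$$
\Ex\|G\|_\sigma\geq\sqrt{\lambda-\eta k-o(k)}-\sqrt{\ln153},
$$
and the lower tail gives $\|G\|_\sigma\geq\Ex\|G\|_\sigma-k^{1/4}$ with high probability. Since $k^{1/4}\sqrt\lambda=o(k)$, we conclude that $\|G\|_\sigma^2\geq\lambda-\eta k-o(k)$ with high probability. As $\eta>0$ was arbitrary, the proposition follows.
\end{proof}

For the second half of Corollary~\ref{cor:gap} we project a Gaussian vector onto a convex set, an idea taken from Rothvoss \cite{Rot}.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By Corollary~\ref{cor:main} and Proposition~\ref{random}, with high probability
$$
E_{\max}-E(T)\geq\log_2\frac{\lambda-o(k)}{\lambda-k\ln(n)+o(k)}.
$$
The first claim follows because $\lambda\sim k(n-1)\ln k$.

Next, take $\delta=k^{-3}$ in Corollary~\ref{measure}. By (\ref{eq:tau}) and (\ref{eq:stirling}), $u_\delta=\lambda-k\ln(n)+o(k)$. Let $\phi$ be the euclidean distance to the set $K=\{S\ |\ \|S\|_\sigma^2\leq u_\delta\}$. By (\ref{eq:conc}),
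$$
e^{-\delta^2D}\leq(1-\delta^2/2)^D\leq\Prob(\phi(G)=0)\leq e^{-(\Ex\phi(G))^2}.
$$
So $\Ex\phi(G)\leq k^{-3}\sqrt D$, and with high probability some $S'\in K$ satisfies $\|G-S'\|\leq k^{-2}\sqrt D$. By (\ref{eq:length}), we may also assume that $\|S'\|^2=(1+O(k^{-2}))D$. Then $S=S'/\|S'\|$ is within $O(k^{-2})$ of $T=G/\|G\|$, and $D\|S\|_\sigma^2\leq u_\delta+o(1)$.
\end{proof}

\section{Explicit tensors}
A direct derandomization of (\ref{eq:DM}) would inspect a net of $2^{\Theta(k\log k)}$ pure tensors. We avoid this by cutting the $k$ factors into $s$ blocks and joining the blocks by matrix multiplication, as in a matrix product state \cite{FNW}. The operator norm is submultiplicative, so only one block has to be inspected at a time. For a single block we combine the usual net argument (see \cite{TS}) with the method of conditional expectations (see \cite{AlS}).

\begin{lemma}\label{block}
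Fix $n\geq2$. There are a constant $c\geq1$ and a deterministic algorithm with the following property. Given integers $l\geq1$ and $N\geq l\log_2(2l)$, it finds in time $2^{O(N)}$ matrices $A_I\in\{\pm1\}^{N\times N}$, $I\in[n]^l$, such that $A(y)=\sum_Iy_IA_I$ has operator norm at most $\sqrt{cN}$ for every pure unit tensor $y\in(\C^n)^{\otimes l}$.
\end{lemma}

\begin{proof}
View the matrices as one tensor $A\in\C^N\otimes\C^N\otimes(\C^n)^{\otimes l}$. We need $\|A\|_\sigma^2\leq cN$.

For $0<\varepsilon<1$ and $q\geq1$, put $M=\lceil\sqrt{2q}/\varepsilon\rceil$. Let $\Gamma(q,\varepsilon)$ be the set of points of the closed unit ball of $\C^q$ whose $2q$ real coordinates lie in $M^{-1}\Z$. Rounding toward zero shows that every unit vector is within $\varepsilon$ of such a point. The cubes of side $1/M$ centered at these points have disjoint interiors and lie in the ball of radius $2$. Hence
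$$
|\Gamma(q,\varepsilon)|\leq M^{2q}(4\pi)^q/q!\leq(17/\varepsilon)^{2q}.
$$
By choosing one coordinate at a time, we can list this set in time polynomial in $q$ and its size.

Form all pure tensors whose first two factors are in $\Gamma(N,1/8)$ and whose other factors are in $\Gamma(n,1/(4l))$. Let $\mathcal U$ be the set of their real and imaginary parts. It consists of $2^{O(N)}$ rational tensors of norm at most $1$. If we replace the factors of a pure unit tensor one by one by nearby grid points, its inner product with $A$ changes by at most $(\frac18+\frac18+\frac14)\|A\|_\sigma$. Consequently
$$
\|A\|_\sigma\leq4\max_{U\in\mathcal U}|\langle A,U\rangle|.
$$

Let $\Psi(A)=\sum_{U\in\mathcal U}\langle A,U\rangle^{2N}$. If the entries of $A$ are independent uniform signs, Khintchine's inequality gives $\Ex\Psi\leq|\mathcal U|(2N-1)!!\leq|\mathcal U|(2N)^N$. Fix the $N^2n^l=2^{O(N)}$ entries one at a time, each time choosing a sign that does not increase the conditional expectation of $\Psi$.

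These conditional expectations can be computed exactly in time $2^{O(N)}$. Indeed, $\langle A,U\rangle$ is a sum of independent rational terms with a common denominator. Its moments up to order $2N$ are obtained by adding one term at a time and using the binomial theorem, and all numbers involved have bit length polynomial in $N$.

The resulting tensor has $\Psi(A)\leq|\mathcal U|(2N)^N$. So $\|A\|_\sigma^2\leq32N|\mathcal U|^{1/N}=O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
Write $k=l_1+\dots+l_s$ with $1\leq l_j\leq\lceil k/s\rceil$, and put
$$
N=\lceil k/s\rceil\,\lceil\log_2(2k)\rceil\leq\frac{9k\ln k}{s}.
$$
For each $j$, let $A^{(j)}_I$, $I\in[n]^{l_j}$, be the matrices from Lemma~\ref{block}. We will choose diagonal sign matrices $\Delta_1,\dots,\Delta_s$ and consider the integer row vectors
$$
v_{I_1\dots I_j}=e_1^{\mathsf T}\Delta_1A^{(1)}_{I_1}\cdots\Delta_jA^{(j)}_{I_j}.
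$$

Let $v$ be a row vector, $B$ an $N\times N$ sign matrix and $\Delta$ a uniformly random diagonal sign matrix. Then $\Ex\|v\Delta B\|^2=N\|v\|^2$. So, once $\Delta_1,\dots,\Delta_{j-1}$ are fixed, a search through all $2^N$ candidates finds $\Delta_j$ with
$$
\sum_{I_1,\dots,I_j}\|v_{I_1\dots I_j}\|^2\geq Nn^{l_j}\sum_{I_1,\dots,I_{j-1}}\|v_{I_1\dots I_{j-1}}\|^2.
$$
After $s$ steps the sum is at least $N^sn^k$. Choose a coordinate $a\in[N]$ that contributes most to it, and define $T_{I_1\dots I_s}=v_{I_1\dots I_s}e_a$. Then $\|T\|^2\geq N^{s-1}n^k$.

Any pure unit tensor in $V$ can be written as $x=y_1\otimes\dots\otimes y_s$ with pure unit tensors $y_j\in(\C^n)^{\otimes l_j}$. By Lemma~\ref{block},
$$
|\langle x,T\rangle|=\big|e_1^{\mathsf T}\Delta_1A^{(1)}(y_1)\cdots\Delta_sA^{(s)}(y_s)e_a\big|\leq(cN)^{s/2}.
$$
Therefore
$$
\frac{\|T\|_\sigma^2}{\|T\|^2}\leq\frac{c^sN}{n^k}\leq\frac{(9c)^s\,k\ln k}{n^k}.
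$$
This is the required bound, with $c_n=\log_2(9c)$. All entries have absolute value at most $N^s$. So the total running time is $2^{O(N)}n^kk^{O(1)}=2^{O(k+(k\log k)/s)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Fix an integer $L\geq2c_n/\varepsilon$, and take $s=\lceil\log_2(k)/L\rceil$ in Theorem~\ref{explicit}. The running time is $2^{O(Lk)}$, which is polynomial in $n^k$. For large $k$ we have $\log_2(\ln k)+c_ns\leq\varepsilon\log_2(k)$.
\end{proof}

\end{document}
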